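\documentclass[11pt]{article}

\usepackage[a4paper, margin=2.8cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true, linkcolor=blue!50!black, citecolor=blue!50!black]{hyperref}

\newtcolorbox[auto counter]{example}{enhanced, breakable,
  colback=gray!8, colframe=gray!50, boxrule=0.4pt, arc=1.5pt,
  colbacktitle=gray!22, coltitle=black!60,
  fonttitle=\small\scshape, title={example~\thetcbcounter}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\tQ}{{\lfloor tQ\rfloor}}

\title{Leverage of a Single Run: the master law without averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

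\begin{document}

\maketitle

A learner holds a prior over boolean maps and is shown the values of the true map, one question at a time, in uniformly random order. Each answer costs some surprisal and removes some uncertainty from the table of predictions. Chernowitz \cite{chernowitz} calls the ratio of the second amount to the first \textbf{leverage}. His main result is a master law for its thermodynamic limit,
\begin{equation}\label{eq:master}
  L(t)=\frac{\eta_0-(1-t)\,\gamma(t)}{\int_0^t\gamma(x)\,dx}.
\end{equation}
Here $t$ is the fraction of questions asked, $\eta_0$ is the initial entropy per question, and the nonincreasing profile $\gamma$ is the mean entropy of a fresh answer. For one-bit answers and $\eta_0=1$, he also shows that a prior graded by polynomial degree produces every such profile.

The numerator and the denominator of \eqref{eq:master} are averaged separately, over the truth and over the question order. The behavior of individual trajectories is left open in \cite{chernowitz}. We remove both averages, for arbitrary priors. Three facts emerge.
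\begin{enumerate}
\item On the macroscopic scale, the truth alone determines the trajectory.
\item Each trajectory obeys \eqref{eq:master} with a nonincreasing profile of its own.
\item The distribution of that profile is arbitrary, except for one inequality at $t=0$.
\end{enumerate}

\section*{Summary of results}

\begin{enumerate}
\item \textbf{Setup.} There are $Q=2^n$ questions with $m$-bit answers, and $m$ is fixed. The truth $\psi$ is drawn from the prior, and the order is uniform and independent of $\psi$. After $\ell$ rounds, $B_\ell$ is the surprisal actually received and $Y_\ell$ is the actual entropy per unasked question.

\item \textbf{The finite law} (Theorem~\ref{thm:finite}). Under every prior, each map $\phi$ of positive weight has a staircase $m\ge\gamma^\phi_0\ge\dots\ge\gamma^\phi_{Q-1}\ge0$ such that
\[
 \max_\ell\,\frac1Q\,\E\Big|B_\ell-\sum_{k<\ell}\gamma^\psi_k\Big|=O(Q^{-1/2}),
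 \qquad
 \frac1Q\sum_{k<Q}\E\big|Y_k-\gamma^\psi_k\big|=O(Q^{-1/3}).
\]
The constants depend only on $m$. Both rates are optimal in the worst case over priors.

\item \textbf{The thermodynamic limit} (Theorem~\ref{thm:tdl}). Every sequence of priors has a subsequence with a limiting $\eta_0$ and a random, almost surely nonincreasing, limiting profile $\Gamma$. If $\eta_0>0$, then at every continuity point $t$ of $\gamma=\E\Gamma$ the leverage of the run converges in law to
\[
  L^\Gamma(t)=\frac{\eta_0-(1-t)\,\Gamma(t)}{\int_0^t\Gamma(x)\,dx}.
\]
Averaging numerator and denominator returns \eqref{eq:master}.

\item \textbf{The degree prior} (Corollary~\ref{cor:degree}). Under the degree prior of \cite{chernowitz}, with an atomless rate $R\sim F$, a run has limiting leverage $1$ before time $R$ and $1/R$ afterwards. A subcube version of this prior has the same average curve, and its individual runs converge to that curve in probability.

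\item \textbf{All possible limits} (Theorem~\ref{thm:all}). We determine which pairs $(\eta_0,\Gamma)$ occur, for every $m$. For $m=1$, a random nonincreasing profile with values in $[0,1]$ occurs together with $\eta_0$ if and only if
\[
  h_2\Big(\E\,h_2^{-1}\big(\Gamma(0^+)\big)\Big)\;\le\;\eta_0\;\le\;1,
\]
where $h_2$ is the binary entropy. For larger $m$ the lower bound is given by a variational formula.
\end{enumerate}

\tableofcontents

\section{A thought experiment}\label{sec:thought}

\subsection{Two priors with one average}

The average curve can hide a great deal.

\begin{example}
Take one-bit answers. Under the first prior, half of the questions share a single fair bit, and the others have independent fair bits. The shared bit is found quickly. From then on an unasked question holds half a bit on average, and almost every run has leverage close to $1+1/t$.

Under the second prior, a fair coin decides whether the truth is a random constant or a uniformly random map. The coin is also identified quickly. Half of the runs then clear the whole table at a bounded expected cost. The other half pay one bit per answer and have leverage close to $1$.

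Both priors have $\eta_0=1$ and $\gamma\equiv\frac12$, so \eqref{eq:master} assigns $1+1/t$ to both.
\end{example}

A law for single runs must therefore allow a random profile. Must that profile decrease? Conditioning lowers entropy only on average, and a particular answer can raise it.

\begin{example}
Give the truth tables $00$, $10$, $11$ the weights $0.8$, $0.1$, $0.1$. The second digit starts with entropy $h_2(0.1)\approx0.47$. If the first digit turns out to be $1$, that entropy rises to a full bit.
\end{example}

\subsection{A curve that no prior produces}

Now try to postpone the coin of the first example. We want a prior under which a fresh answer holds half a bit until $t=\frac12$. At that time a secret is decoded, and the entropy of a fresh answer moves to $0$ or to $1$ with equal chances. This process is a martingale with mean profile $\gamma\equiv\frac12$. It respects the decrease of expected entropy, even conditionally on the past.

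No such prior exists. Informally, the questions that came late could just as well have come early. A truth that still costs a full bit per answer late in the run must have cost that much from the start. Chapter~\ref{sec:fluct} turns this into a proof.

\section{The general case}\label{sec:general}

\subsection{The bill and the table}

We use the model of \cite{chernowitz}. There are $Q=2^n$ questions and $A=2^m$ answers, with $n,m\ge1$. The truth $\psi$ is a map from questions to answers, drawn from a prior $p$. Independently, $q_1,\dots,q_Q$ is a uniformly random ordering of the questions. Put $\cS_\ell=\{q_1,\dots,q_\ell\}$, and let $\mathcal F_\ell$ be the history of the first $\ell$ questions and answers. Entropies and relative entropies $\KL$ are in bits. The symbol $\E$ averages over all randomness present, and $\lesssim$ hides a constant depending only on $m$.

Write $P_{\cS,y}=\Pr(\psi(\cS)=y)$. The answer matrix is $M^{(\ell)}_{a,q}=\Pr(\psi(q)=a\mid\mathcal F_\ell)$, and $H(M^{(\ell)})$ is the sum of its column entropies. Round $k$ costs the surprisal $s_k=-\log_2M^{(k-1)}_{\psi(q_k),q_k}$. Define the \textbf{bill} and the \textbf{entropy per unasked column} by
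\begin{equation}
  B_\ell:=\sum_{k\le\ell}s_k=-\log_2P_{\cS_\ell,\psi(\cS_\ell)},
  \qquad
  Y_\ell:=\frac{H(M^{(\ell)})}{Q-\ell}=\E[s_{\ell+1}\mid\mathcal F_\ell].
\end{equation}
The number $Y_0$ is deterministic. For $0<\ell<Q$ the leverage of the run is
\begin{equation}\label{eq:lev}
  L_\ell=\frac{Y_0-(1-\ell/Q)\,Y_\ell}{B_\ell/Q}.
\end{equation}
If $B_\ell=0$, the posterior equals the prior and the numerator vanishes too. We then set $L_\ell=1$.

\subsection{What the averages say}

Let $G_\ell$ be the mean of $H(\psi(\cS))$ over all sets $\cS$ of size $\ell$, and let $\gamma_\ell=G_{\ell+1}-G_\ell$. The chain rule and the fact that conditioning reduces entropy give, for any prior on any number of questions,
\begin{equation}\label{eq:mean}
  \E B_\ell=G_\ell,\qquad \E Y_\ell=\gamma_\ell,\qquad
  m\ge\gamma_0\ge\dots\ge\gamma_{Q-1}\ge0 .
\end{equation}
Equation \eqref{eq:master} is obtained in \cite{chernowitz} as the limit of these identities.

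The sequence $G_\ell$ has a long history. It is the subject of Han's inequality \cite{han}, and Chen, He, Jiang and Wang \cite{chen} describe the closure of its possible values when the alphabet is unrestricted. Buzzi and Zambotti \cite{buzzi} study it at a fixed alphabet, and obtain the profiles $\min(t,R)$ from sparse random supports. Its increments are, up to sign, the information profile of masked diffusion \cite{lavenant}, and a binomial average of them is the EXIT function of coding theory. M\'easson, Montanari and Urbanke \cite{maxwell} prove concentration of EXIT curves over the choice of a sparse-graph code. Our question is different: the prior is fixed and arbitrary, and we follow the truth and the order that were actually drawn.

\section{Fluctuations}\label{sec:fluct}

\begin{theorem}\label{thm:finite}
For every prior, one can assign to each map $\phi$ in its support a staircase $m\ge\gamma^\phi_0\ge\dots\ge\gamma^\phi_{Q-1}\ge0$, with partial sums $G^\phi_\ell=\sum_{k<\ell}\gamma^\phi_k$, such that
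\begin{align}
  \max_{\ell}\E\big|B_\ell-G^\psi_\ell\big|&\lesssim Q^{1/2},\label{eq:bill}\\
  \frac1Q\sum_{k<Q}\E\big|Y_k-\gamma^\psi_k\big|&\lesssim Q^{-1/3}.\label{eq:table}
\end{align}
Moreover $\E\max_\ell|B_\ell-G^\psi_\ell|\lesssim nQ^{1/2}$. For each of \eqref{eq:bill} and \eqref{eq:table}, and all large $n$, some prior attains the stated order, even if $G^\psi_\ell$ and $\gamma^\psi_k$ may be replaced by arbitrary functions of $\psi$.
\end{theorem}

The upper bounds have three ingredients:
\begin{enumerate}
\item for a fixed truth, the bill averaged over orders is nearly concave;
\item the order perturbs each stretch of the bill only slightly;
\item the entropy of the table is close to the local slope of the bill.
\end{enumerate}
We take them in turn. The lower bounds are in Appendix~\ref{app:sharp}.

\subsection{A staircase for each map}

For $\phi$ in the support, let $\Phi_\ell(\phi):=\E[B_\ell\mid\psi=\phi]$. This sequence starts at zero and is nondecreasing. The next lemma is close in spirit to the fact that entropy inequalities hold for the Kolmogorov complexities of individual strings, up to logarithmic terms \cite{hammer}.

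\begin{lemma}\label{lem:concave}
There are staircases as in Theorem~\ref{thm:finite}, and a function $\Delta$ with $\E\Delta(\psi)\le3n+2$, such that $|\Phi_\ell(\phi)-G^\phi_\ell|\le\Delta(\phi)$ for all $\ell$ and $\phi$.
\end{lemma}

\begin{proof}
Let $\cE$ be a set of maps with $p(\cE)>0$. Let $G^\cE_\ell$ be the mean block entropy of the prior conditioned on $\cE$. The difference $\E[\Phi_\ell(\psi)\mid\cE]-G^\cE_\ell$ is the mean relative entropy of a conditioned block law from the original one. The conditioned law is at most $1/p(\cE)$ times the original, so
\begin{equation}\label{eq:sandwich}
  G^\cE_\ell\;\le\;\E[\Phi_\ell(\psi)\mid\cE]\;\le\;G^\cE_\ell+\log_2\frac1{p(\cE)}.
\end{equation}
Call the following functions of the map \emph{tests}:
\[
  \frac{\ell-k}{\ell-j}\,\Phi_j+\frac{k-j}{\ell-j}\,\Phi_\ell-\Phi_k\quad(0\le j<k<\ell\le Q),
  \qquad
  \Phi_k-mk\quad(1\le k\le Q).
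\]
By \eqref{eq:mean}, the sequence $G^\cE$ is concave and $G^\cE_k\le mk$. So \eqref{eq:sandwich} gives $\E[U\mid\cE]\le\log_2(1/p(\cE))$ for every test $U$. The choice $\cE=\{U>x\}$ yields $\Pr(U>x)\le2^{-x}$.

Let $\Delta$ be the maximum of zero and all tests. There are $\binom{Q+1}3+Q\le Q^3$ tests. Hence $\Pr(\Delta>3n+x)\le2^{-x}$ for $x\ge0$, and $\E\Delta\le3n+2$.

Let $\widehat\Phi$ be the least concave majorant of $\Phi(\phi)$ on $\{0,\dots,Q\}$. The tests of the first kind give $\Phi\le\widehat\Phi\le\Phi+\Delta$. Also $\widehat\Phi_0=0$, and $\widehat\Phi$ is nondecreasing because it attains its maximum at $Q$. Put $G^\phi_\ell:=\min(\widehat\Phi_\ell,m\ell)$. This sequence is concave and nondecreasing, starts at zero, and has first increment at most $m$. By the tests of the second kind it is still within $\Delta$ of $\Phi$.
\end{proof}

\subsection{The effect of the question order}

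Let $\delta_\ell:=B_\ell-\Phi_\ell(\psi)$ be the part of the bill that is due to the order. We bound its increments with the spectral gap of random transpositions, due to Diaconis and Shahshahani \cite{diaconis}. For a function $f$ of a uniform ordering of $Q$ objects, it states that
\begin{equation}\label{eq:poincare}
  \operatorname{Var}f\le\frac1{2Q}\sum_{i<j}\E\,(f^{ij}-f)^2,
\end{equation}
where $f^{ij}$ is the value of $f$ after positions $i$ and $j$ are exchanged.

Write $s(q\mid\cT)$ for the surprisal of the true answer to $q$, given the true answers on $\cT$. Since $x\log_2^2x\le2$ on $[0,1]$,
\begin{equation}\label{eq:second}
  \E\,s(q\mid\cT)^2\le2A.
\end{equation}
We also need to know how far this surprisal moves as $\cT$ grows. As in the pinning arguments of \cite{montanari,raghavendra}, we charge the movement to a bounded, decreasing potential. To control second moments we use square roots in place of entropy:
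\[
  V_k:=\E\sum_a\sqrt{M^{(k)}_{a,q_Q}}\;\in[1,\sqrt A]\quad(0\le k<Q),\qquad V_{-1}:=V_0 .
\]

\begin{lemma}\label{lem:move}
For $0\le k\le\ell<Q$,
\[
  \E\big(s(q_Q\mid\cS_k)-s(q_Q\mid\cS_\ell)\big)^2\le17\,(V_k-V_\ell).
\]
\end{lemma}

\begin{proof}
Fix the order. Put $x_a=M^{(k)}_{a,q_Q}$ and $x'_a=M^{(\ell)}_{a,q_Q}$, and omit the answers with $x_a=0$. The left side equals $(\log_2e)^2\,\E\sum_ax'_a\ln^2(x'_a/x_a)$.

Let $r=\sqrt{x'_a/x_a}$. The inequality $r\ln^2r\le(r-1)^2$ is $|u|\le|\sinh u|$ at $r=e^{2u}$. It gives
\[
  x'_a\ln^2\frac{x'_a}{x_a}=4x_ar^2\ln^2r\le4\sqrt{x_ax'_a}\,(r-1)^2\le4\sqrt{x_a}\,(r-1)^2 .
\]
Given the first $k$ answers, $r^2$ has mean one. The last expression therefore has mean $8\,\E\big(\sqrt{x_a}-\sqrt{x'_a}\big)$. Sum over $a$, average over the order, and use $8(\log_2e)^2<17$.
\end{proof}

In particular $V_k$ is nonincreasing. Define the increasing clock
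\[
  \tau_k:=2Ak+9Q\,(V_0-V_{k-1}),\qquad\text{so that}\quad \tau_0=0,\quad\tau_Q\lesssim Q .
\]

\begin{lemma}\label{lem:order}
For $0\le k<\ell\le Q$, we have $\E(\delta_\ell-\delta_k)^2\le\tau_\ell-\tau_k$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:poincare} to $f=B_\ell-B_k$ at fixed $\psi$, and then average over $\psi$. Call a position early if it is at most $k$, late if it exceeds $\ell$, and middle otherwise. An exchange within one group does not change $f$.

An exchange with exactly one middle position replaces one element in exactly one of the sets $\cS_k,\cS_\ell$. It changes $f$ by $\pm\big(s(q_j\mid\cT)-s(q_i\mid\cT)\big)$, where $\cT$ is the rest of that set. Surprisals are nonnegative, so by \eqref{eq:second} the mean square change is at most $4A$. There are at most $Q(\ell-k)$ such exchanges. Together they contribute at most $2A(\ell-k)$.

Now let $i$ be early and $j$ late. Put $\cT=\cS_k\setminus\{q_i\}$ and $\cT'=\cS_\ell\setminus\{q_i\}$. The change in $f$ is
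\[
  \big[s(q_j\mid\cT')-s(q_j\mid\cT)\big]-\big[s(q_i\mid\cT')-s(q_i\mid\cT)\big].
\]
Each of $(\cT,\cT',q_i)$ and $(\cT,\cT',q_j)$ is distributed as $(\cS_{k-1},\cS_{\ell-1},q_Q)$. By Lemma~\ref{lem:move}, the mean square change is at most $68(V_{k-1}-V_{\ell-1})$. There are at most $Q^2/4$ such exchanges. Together they contribute at most $9Q(V_{k-1}-V_{\ell-1})$.
\end{proof}

Lemma~\ref{lem:concave} and the case $k=0$ of Lemma~\ref{lem:order} prove \eqref{eq:bill}.

For the uniform bound, split $(0,\ell]$ into dyadic intervals, at most one for each of the $n+1$ lengths. At a fixed length, the squared increments of $\delta$ over all dyadic intervals have total mean at most $\tau_Q$. The largest absolute increment thus has mean at most $\sqrt{\tau_Q}$. It follows that $\E\max_\ell|\delta_\ell|\le(n+1)\sqrt{\tau_Q}$, and Lemma~\ref{lem:concave} gives the uniform bound of the theorem.

\subsection{From the bill to the table}

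Fix a window length $1\le w\le Q/2$. For $0\le k\le Q-w$, write the slope of the bill over one window as
\[
  \bar s_k:=\frac{B_{k+w}-B_k}w=\frac1w\sum_{i=k}^{k+w-1}\gamma^\psi_i+e_k .
\]
Lemmas~\ref{lem:concave} and~\ref{lem:order} bound the error term:
\begin{equation}\label{eq:ek}
  \E|e_k|\le\frac{\sqrt{\tau_{k+w}-\tau_k}+6n+4}{w}.
\end{equation}
The idea is that the table forecasts the next window, the next window resembles the previous one, and the previous window is already known. Let $w\le k\le Q-w$, and let $\widehat Y_k:=\E[\bar s_k\mid\mathcal F_k]$ be the forecast.

First, apply \eqref{eq:mean} to the posterior on the $Q-k$ unasked questions. Its first increment is $Y_k$, and $\widehat Y_k$ is the mean of its first $w$ increments. So $\widehat Y_k\le Y_k$ on every history, and
\[
  \E|Y_k-\widehat Y_k|=\E Y_k-\E\bar s_k\le\gamma_k-\gamma_{k+w-1}.
\]
Second, $\bar s_{k-w}$ is determined by $\mathcal F_k$. Jensen's inequality and the monotonicity of the staircase give
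\[
  \E|\widehat Y_k-\bar s_{k-w}|\le\E|\bar s_k-\bar s_{k-w}|
  \le\E\big(\gamma^\psi_{k-w}-\gamma^\psi_{k+w-1}\big)+\E|e_k|+\E|e_{k-w}| .
\]
Third, $|\bar s_{k-w}-\gamma^\psi_k|\le\gamma^\psi_{k-w}-\gamma^\psi_k+|e_{k-w}|$. Adding the three estimates,
\begin{equation}\label{eq:point}
  \E|Y_k-\gamma^\psi_k|\le(\gamma_k-\gamma_{k+w-1})
  +2\,\E\big(\gamma^\psi_{k-w}-\gamma^\psi_{k+w-1}\big)+\E|e_k|+2\,\E|e_{k-w}| .
\end{equation}

Now sum over $k$. The first two terms telescope to at most $mw$ and $4mw$. The values of $k$ outside $[w,Q-w]$ contribute at most $2mw$. Since $\sum_k(\tau_{k+w}-\tau_k)\le w\tau_Q$, equation \eqref{eq:ek} and the Cauchy--Schwarz inequality give
\[
  \frac1Q\sum_{k<Q}\E|Y_k-\gamma^\psi_k|\;\lesssim\;\frac wQ+\frac1{\sqrt w}+\frac nw .
\]
The choice $w=\lceil Q^{2/3}\rceil$ proves \eqref{eq:table} for $Q\ge16$. Smaller sizes are absorbed in the constant. This is the balance familiar from the cube-root rate for estimating a monotone density \cite{rao}.

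\section{The thermodynamic limit}\label{sec:tdl}

\subsection{The master law for one run}

A \textbf{profile} is a nonincreasing, right-continuous function $(0,1)\to[0,m]$. Let $\cP$ be the set of profiles, with the $L^1$ distance. It is compact by Helly's selection theorem. Convergence in $\cP$ implies pointwise convergence at each continuity point of the limit.

We say that a sequence of priors \textbf{converges to} $(\eta_0,\Gamma)$ if, as $n\to\infty$, we have $Y_0\to\eta_0$ and the random function $t\mapsto Y_\tQ$ converges in law to $\Gamma$ in $L^1(0,1)$. The definition asks for no monotonicity.

\begin{theorem}\label{thm:tdl}
Fix $m$. Every sequence of priors has a convergent subsequence. If a sequence converges to $(\eta_0,\Gamma)$, then $\Gamma\in\cP$ almost surely. At every continuity point $t\in(0,1)$ of $\gamma:=\E\Gamma$, and jointly for finitely many such points,
\begin{equation}\label{eq:pair}
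  \Big(Y_\tQ,\ \frac{B_\tQ}Q\Big)\longrightarrow\Big(\Gamma(t),\ \int_0^t\Gamma\Big)
\end{equation}
in law and with convergence of means. If $\eta_0>0$, then at those points, in law,
\begin{equation}\label{eq:single}
  L_\tQ\longrightarrow L^\Gamma(t):=\frac{\eta_0-(1-t)\,\Gamma(t)}{\int_0^t\Gamma(x)\,dx},
\end{equation}
where $L^\Gamma=+\infty$ on the event $\Gamma\equiv0$.
\end{theorem}

\begin{proof}
Put $\Gamma_n(t):=\gamma^\psi_\tQ$, a random element of $\cP$. By \eqref{eq:table}, its expected $L^1$ distance from $t\mapsto Y_\tQ$ tends to zero. The two functions therefore have the same limits in law. Compactness of $[0,m]\times\cP$ gives the first two claims.

Suppose that $\Gamma_n\to\Gamma$ in law. By \eqref{eq:bill},
\begin{equation}\label{eq:billint}
  \E\Big|\frac{B_\tQ}Q-\int_0^t\Gamma_n\Big|\longrightarrow0\qquad\text{for every }t.
\end{equation}
So the nonincreasing functions $t\mapsto\gamma_\tQ$ and $t\mapsto\E\Gamma_n(t)$ both have integrals converging to those of $\gamma$. Hence both converge to $\gamma$ at its continuity points.

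Let $t$ be such a point. Use \eqref{eq:point} with $k=\tQ$ and $w=\lfloor\varepsilon Q\rfloor$, for small $\varepsilon>0$. The error terms vanish by \eqref{eq:ek}, and so
\[
  \limsup_n\E\big|Y_\tQ-\Gamma_n(t)\big|\le3\big(\gamma(t-2\varepsilon)-\gamma(t+2\varepsilon)\big).
\]
Letting $\varepsilon\to0$ shows that the left side is zero. The jump $\Gamma(t^-)-\Gamma(t)$ is nonnegative and has mean zero. Thus $\Gamma$ is almost surely continuous at $t$, and the bounded map $f\mapsto(f(t),\int_0^tf)$ on $\cP$ is almost surely continuous at $\Gamma$. With \eqref{eq:billint}, this proves \eqref{eq:pair}.

If $\eta_0>0$, the limiting numerator and denominator of \eqref{eq:lev} never vanish together, because $\int_0^t\Gamma=0$ forces $\Gamma\equiv0$. Division is continuous from $(\mathbb R\times[0,\infty))\setminus\{(0,0)\}$ to $[-\infty,\infty]$. This proves \eqref{eq:single}.
\end{proof}

The postponed coin of Chapter~\ref{sec:thought} is now ruled out, since its profile rises with probability one half.

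When $\int_0^1\gamma>0$, the convergence of means in \eqref{eq:pair} gives \eqref{eq:master}. In that case \emph{single runs follow the average curve if and only if $\Gamma$ is deterministic}. One direction is immediate. For the other, suppose that $L^\Gamma=L$ almost everywhere, and put $u(t)=\int_0^t(\Gamma-\gamma)$. Subtracting the two laws gives $(1-t)u'=-Lu$ almost everywhere. As $L\ge0$, the function $u^2$ is nonincreasing. It starts at zero, so $\Gamma=\gamma$.

\subsection{Bad luck and the boundary layer}

Aggregate leverage is at least one \cite{chernowitz}, while a finite run can fall below one. In the limit this requires a \emph{boundary layer}, that is, a gap $\eta_0>\gamma(0^+)$ caused by the first $o(Q)$ answers.

\begin{corollary}
Let a sequence of priors converge to $(\eta_0,\Gamma)$ with $\eta_0=\gamma(0^+)>0$. Then almost surely $\Gamma(0^+)=\eta_0$ and $L^\Gamma(t)\ge1$ for all $t$.
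\end{corollary}

\begin{proof}
The function $u\mapsto u^2\log_2u^2$ is Lipschitz on $[0,1]$, and relative entropy dominates squared Hellinger distance. For any two answer laws, therefore,
\begin{equation}\label{eq:hell}
  |H(\nu)-H(\nu')|\lesssim\Big(\sum_a\big(\sqrt{\nu(a)}-\sqrt{\nu'(a)}\big)^2\Big)^{1/2}\le\sqrt{\KL(\nu\|\nu')}.
\end{equation}
Since $\E M^{(\ell)}=M^{(0)}$, the mean relative entropy of a column from its initial value equals its mean loss of entropy. Averaging \eqref{eq:hell} over the columns gives
\[
  \E\big|Y_0-(1-\ell/Q)Y_\ell\big|\lesssim\sqrt{Y_0-(1-\ell/Q)\gamma_\ell}.
\]
Take $\ell=\tQ$, let $n\to\infty$, and then let $t\downarrow0$ through continuity points. The result is $\E|\eta_0-\Gamma(0^+)|\lesssim\sqrt{\eta_0-\gamma(0^+)}=0$. Finally, monotonicity gives $\int_0^t\Gamma+(1-t)\Gamma(t)\le\Gamma(0^+)$.
\end{proof}

\subsection{Two rules for finding a limit}\label{sec:rules}

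\textbf{The bill identifies the profile.} Suppose that $Y_0\to\eta_0$. Suppose also that a random profile $\Gamma$ of fixed law can be coupled to each run so that $B_\tQ/Q-\int_0^t\Gamma\to0$ in probability, for every $t$. Then the priors converge to $(\eta_0,\Gamma)$.

Indeed, \eqref{eq:billint} gives $\int_0^t(\Gamma_n-\Gamma)\to0$ in probability. The integrals $\int_0^t$ are continuous and separate the points of the compact space $\cP$. So for each $\varepsilon>0$, sufficient closeness of finitely many of them forces two profiles to be within $\varepsilon$. Hence $\|\Gamma_n-\Gamma\|_1\to0$ in probability.

\medskip\noindent
\textbf{A cheap label may be revealed.} Suppose that $\psi$ is generated by first drawing a label $Z$, with $\Pr(Z=z)=w_z$. Let $B^Z_\ell$ be the bill of a learner who is told $Z$. Then
\begin{equation}\label{eq:label}
  \E|B_\ell-B^Z_\ell|\le2H(Z).
\end{equation}
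To see this, note that $B_\ell-B^Z_\ell\le\log_2(1/w_Z)$, so the positive part has mean at most $H(Z)$. The difference has nonnegative mean, because conditioning reduces entropy. So the negative part also has mean at most $H(Z)$. The averaged form of this rule is used in \cite{chernowitz}.

\section{The degree prior, run by run}\label{sec:degree}

Take $m=1$, and let $F$ be a continuous distribution function with $F(0)=0$ and $F(1)=1$. The \textbf{degree prior} of \cite{chernowitz} is sampled as follows. Draw $R\sim F$. Let $D$ be the least $d$ with $K_d/Q\ge R$, where $K_d=\sum_{i\le d}\binom ni$. Then draw $\psi$ uniformly among the polynomials over $\mathbb F_2$ of degree at most $D$. This prior has $Y_0=1$, mean profile $1-F$, and average curve
\[
  L_F(t)=\frac{t+(1-t)F(t)}{\int_0^t(1-F)}.
\]
For comparison, define the \textbf{subcube prior}. Split the questions according to their first $\lfloor n/2\rfloor$ bits, and put an independent copy of the degree prior on each resulting subcube.

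\begin{corollary}\label{cor:degree}
Let $0<t<1$. Under the degree prior, $L_\tQ$ converges in law to a variable equal to $1$ if $t<R$ and to $1/R$ if $t>R$. Under the subcube prior, $L_\tQ\to L_F(t)$ in probability.
\end{corollary}

\begin{proof}
Given $D$, the bill $B^D_\ell$ is the rank of $\ell$ random columns of a Reed--Muller generator matrix. These codes achieve erasure capacity \cite{kkmpsu}. We use this in the form derived in \cite[Chapter 5]{chernowitz}: if $K_{d_n}/Q\to R\in(0,1)$, then the mean rank of $\tQ$ random columns, divided by $Q$, tends to $\min(t,R)$.

For fixed $R$ we have $K_D/Q\to R$, and the rank never exceeds $\min(\ell,K_D)$. Convergence of the mean to the limit of this upper bound implies convergence in $L^1$. Average over $R$, and use \eqref{eq:label} with $H(D)\le\log_2(n+1)$. The bill is monotone in $\ell$, so comparison on a fine grid of times gives
\begin{equation}\label{eq:rm}
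  \E\max_\ell\Big|\frac{B_\ell}Q-\min\Big(\frac\ell Q,R\Big)\Big|\longrightarrow0 .
\end{equation}
By the first rule of Section~\ref{sec:rules}, $\Gamma(t)=\one[t<R]$. Insert this in \eqref{eq:single}.

Under the subcube prior, the bill is the sum of the bills of the subcubes. The asked fraction of a given subcube tends to $t$ in $L^1$. By \eqref{eq:rm}, $B_\tQ/Q$ is therefore within $o(1)$, in $L^1$, of the average of $2^{\lfloor n/2\rfloor}$ independent copies of $\min(t,R)$. That average tends to $\int_0^t(1-F)$. So $\Gamma=1-F$ almost surely, and \eqref{eq:single} applies again.
\end{proof}

\begin{example}
For $F(x)=x$ the average curve is $L_F\equiv2$. Under the degree prior, the limiting leverage at time $t$ equals $1$ with probability $1-t$, and equals $2$ with probability zero. Under the subcube prior it equals $2$ almost surely.
\end{example}

\section{Which limits occur}\label{sec:all}

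For the mean profile, the initial entropy need only satisfy $\eta_0\ge\gamma(0^+)$. A random profile costs more: the learner's doubt about which profile will occur already adds entropy to the initial table.

Let $X$ be a random variable in $[0,m]$. Call a finite family $\nu_1,\dots,\nu_r$ of random answer laws, coupled with $X$, \textbf{admissible} if $\bar H:=\frac1r\sum_iH(\nu_i)\ge X$ almost surely. Its \textbf{cost} is $\frac1r\sum_iH(\E\nu_i)$. Define
\begin{equation}
  \eta_*(X):=\inf\Big\{\frac1r\sum_{i=1}^rH(\E\nu_i)\;:\;r\ge1,\ (\nu_i)\text{ admissible for }X\Big\}.
\end{equation}
This number depends only on the law of $X$.

\begin{theorem}\label{thm:all}
Fix $m$, and let $\Gamma$ be a random element of $\cP$. Some sequence of priors converges to $(\eta_0,\Gamma)$ if and only if
\begin{equation}\label{eq:cond}
  \eta_*\big(\Gamma(0^+)\big)\le\eta_0\le m .
\end{equation}
The priors can then be chosen with full support, one for every $n$. For $m=1$,
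\begin{equation}\label{eq:binary}
  \eta_*(X)=h_2\big(\E\,h_2^{-1}(X)\big),
\end{equation}
where $h_2^{-1}$ takes values in $[0,\frac12]$.
\end{theorem}

We prove necessity and then sufficiency. Formula \eqref{eq:binary} is proved in Appendix~\ref{app:binary}. Below, $\upsilon$ is the uniform answer law.

\subsection{The constraint at time zero}

We first show that $\eta_*$ is continuous under convergence in law. Let $X$ and $X'$ be coupled, and let $(\nu_i)$ be admissible for $X$, realized on the same space. Put
\[
  \lambda=\frac{(X'-\bar H)^+}{m-\bar H}\in[0,1],\qquad\nu_i'=(1-\lambda)\nu_i+\lambda\upsilon,
\]
with $\lambda=0$ if $\bar H=m$. By concavity of entropy, $(\nu'_i)$ is admissible for $X'$. Since $\KL(\nu_i\|\upsilon)=m-H(\nu_i)$, the inequalities of Pinsker and Jensen give
\[
  \frac1r\sum_i\|\nu'_i-\nu_i\|_1\le\lambda\sqrt{2(m-\bar H)}\le\sqrt{2|X'-X|}.
\]
Entropy is bounded and uniformly continuous on the simplex. So the two costs differ by an amount that tends to zero with $\E|X'-X|$, uniformly over families. The roles of $X$ and $X'$ can be exchanged. Uniformly bounded variables that converge in law can be coupled to converge in $L^1$, and continuity follows.

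Now let a sequence of priors converge to $(\eta_0,\Gamma)$. The $Q$ columns of $M^{(\ell)}$ form an admissible family for $(1-\ell/Q)Y_\ell$. Its cost is $Y_0$, because $\E M^{(\ell)}=M^{(0)}$. By \eqref{eq:pair} and continuity, $\eta_*((1-t)\Gamma(t))\le\eta_0$ at each continuity point $t$ of $\gamma$. Letting $t\downarrow0$ gives the first inequality in \eqref{eq:cond}. The second holds because $Y_0\le m$.

\subsection{One step of prescribed height}

The building block is Shannon's random code. For uniform $\nu$, its mean entropy profile is the one found in \cite{buzzi}. We also need its columns and its single runs.

\begin{lemma}\label{lem:block}
Let $\nu$ be an answer law and $R\in[0,1]$. There are priors on $b$ questions, one for each integer $b\ge1$, such that as $b\to\infty$:
\begin{enumerate}
\item the mean $\ell^1$ distance of the initial columns from $\nu$ tends to zero;
\item $\max_\ell\big|B_\ell/b-H(\nu)\min(\ell/b,R)\big|\to0$ in probability.
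\end{enumerate}
\end{lemma}

\begin{proof}
Draw $W=\lceil b\,2^{bRH(\nu)}\rceil$ words independently from $\nu^{\otimes b}$. Let $\psi$ be the word with a uniformly chosen index. For now, probabilities include the choice of this code. Each column has expected $\ell^1$ distance at most $\sqrt{A/W}$ from $\nu$, which tends to zero.

Let $\ell=\lfloor tb\rfloor$. Let $P=2^{-B_\ell}$ be the probability of the observed answers under the code, and let $\pi$ be their probability under $\nu^{\otimes\ell}$. The true word ensures $P\ge1/W$. Given the code and the order, $\pi/P$ has mean at most one. Given the order and the true word with its index, $P$ has mean at most $1/W+\pi$. By Markov's inequality, with probability at least $1-2/b$,
\[
  \max\big(1/W,\ \pi/b\big)\le P\le b\,(1/W+\pi).
\]
On that event, $B_\ell=\min(\log_2W,-\log_2\pi)+O(\log b)$. The true word has law $\nu^{\otimes b}$, so $-b^{-1}\log_2\pi\to tH(\nu)$ in probability. This gives the second claim at each fixed $t$. Monotonicity in $\ell$ makes it uniform.

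Finally, add the column error to the maximal bill error truncated at one. The expectation of this sum tends to zero. For each $b$, fix a code whose conditional expectation is no larger than the average.
\end{proof}

\subsection{Assembling a prior}

Call a pair $(\eta_0,\text{law of }\Gamma)$ \emph{attainable} if it is the limit of full-support priors defined for all $n$. The space of pairs is metrizable, and a diagonal argument shows that the attainable pairs form a closed set. So it is enough to approximate each pair satisfying \eqref{eq:cond} by attainable ones.

\medskip\noindent\textbf{The heights.} Mixing every $\nu_i$ with $\upsilon$ in a fixed proportion preserves admissibility, and moves the cost continuously to $m$. We can therefore choose a family $\nu_1,\dots,\nu_r$, admissible for $\Gamma(0^+)$, whose cost is as close to $\eta_0$ as we wish. Realize it jointly with $\Gamma$.

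\medskip\noindent\textbf{The steps.} Fix a large integer $J$. For $1\le j\le J$, let $R_j$ be the length of the set $\{t:\Gamma(t)>\bar Hj/J\}$. Since $\Gamma$ is nonincreasing and at most $\bar H$, the profile
\[
  \widetilde\Gamma(t)=\frac1{rJ}\sum_{i=1}^r\sum_{j=1}^JH(\nu_i)\,\one[t<R_j]
\]
is within $m/J$ of $\Gamma$ in $L^1$. Round the vector $Z=(\nu_1,\dots,\nu_r,R_1,\dots,R_J)$ to a fine finite net. This changes $\widetilde\Gamma$ and the cost arbitrarily little. We keep the same names for the rounded objects.

\medskip\noindent\textbf{The prior.} Form $rJ$ blocks of $b=\lfloor Q/(rJ)\rfloor$ questions each, and answer the leftover questions with zero. Draw $Z$. Given $Z$, fill the blocks independently, using on block $(i,j)$ the prior of Lemma~\ref{lem:block} for $(\nu_i,R_j)$.

The label takes finitely many values. So the initial columns of block $(i,j)$ tend on average to $\E\nu_i$, and $Y_0$ tends to the cost. The asked fraction of each block tends to $t$ in probability, and the bills of the blocks add once $Z$ is known. Hence $B^Z_\tQ/Q-\int_0^t\widetilde\Gamma\to0$ in probability. By the two rules of Section~\ref{sec:rules}, the limiting profile is $\widetilde\Gamma$.

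\medskip\noindent\textbf{Full support.} Give the label one more value, of probability $\varepsilon$, on which $\psi$ is uniform over all maps. The same argument applies. The profile is replaced by the constant $m$ with probability $\varepsilon$, and each $\E\nu_i$ is replaced by $(1-\varepsilon)\E\nu_i+\varepsilon\upsilon$. Both changes vanish with $\varepsilon$. This proves that \eqref{eq:cond} is sufficient.

\begin{example}
Take $m=1$, and let $\Gamma$ be identically $0$ or identically $1$, with equal chances. Its mean profile $\frac12$ is compatible with $\eta_0=\frac12$, as independent biased answers show. But Theorem~\ref{thm:all} requires $\eta_0\ge h_2(\frac14)\approx0.811$.

The bound is met by an equal mixture of the all-zero map and the uniform prior, which is a spike prior in the sense of \cite{chernowitz}. On its uniform branch, \eqref{eq:single} reads $L^\Gamma(t)=1-(1-h_2(\frac14))/t$. The entropy gained in the boundary layer keeps that run below one until the end.
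\end{example}

\section{Discussion and Next Steps}

\subsection{A prior that is slightly wrong}

The finite law survives a subextensive error in the prior. Suppose that nature draws from $p'$ while the learner uses $p$, and that $d:=\KL(p'\|p)$ is finite. Use primes for the quantities of a learner who knows $p'$, and write $\E'$ for the true expectation.

By the chain rule, the mean relative entropies between the two learners' next columns sum to $d$ over the run. Apply \eqref{eq:hell} and Jensen's inequality. For the bill, $B_\ell-B'_\ell$ has mean at most $d$, and its negative part has mean at most one because $\log_2x\le x$. We obtain
\[
  \frac1Q\sum_{k<Q}\E'|Y_k-Y'_k|\lesssim\sqrt{d/Q},\qquad\E'|B_\ell-B'_\ell|\le d+2 .
\]
So \eqref{eq:bill} and \eqref{eq:table} hold for the mistaken learner, with nature's staircases and with these two terms added. Both terms are macroscopically negligible if $d=o(Q)$. We do not treat $d$ of order $Q$.

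\subsection{What remains}

The factor $n$ in the uniform bound of Theorem~\ref{thm:finite} may be removable. For $m\ge2$ we have no closed form for $\eta_*$. Finally, the proofs rely on the uniform question order, and they say nothing about a learner who chooses the questions.

\appendix

\section{The two rates are optimal}\label{app:sharp}

Both constructions use only two of the answers, so they work for every $m$. We use the central limit theorem for hypergeometric variables, which holds along any sequence whose variance tends to infinity.

\subsection{The bill}

Let half of the questions have answer zero, and give the others independent fair bits. Then $B_{Q/2}$ is independent of $\psi$. It is hypergeometric, with variance asymptotic to $Q/16$. Hence $\E|B_{Q/2}-x(\psi)|\ge c\sqrt Q$ for every function $x$ and all large $Q$, with an absolute constant $c>0$.

\subsection{The table}

We use about $Q^{1/3}$ independent linear codes, each of length about $Q^{2/3}$. Their rates are staggered so that, during a fixed fraction of the run, one code is close to being decoded.

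Let $c_0$ be the probability that a standard normal variable exceeds $3$. Fix an integer $\Lambda\ge6/c_0$, and put
\[
  J=\Big\lfloor\Big(\frac Q{16\Lambda^2}\Big)^{1/3}\Big\rfloor,\qquad
  b=(4\Lambda J)^2,\qquad
  K_j=\frac b4+j\Lambda\sqrt b\quad(1\le j\le J).
\]
Then $Jb\le Q$, and the $K_j$ are integers in $(b/4,b/2]$. Form $J$ blocks of $b$ questions, and answer the other questions with zero. On block $j$, the answers are $K_j$ fresh fair bits multiplied by a fixed binary $K_j\times b$ matrix.

For this prior, $H(M^{(k)})$ counts the unasked questions whose matrix column lies outside the span of the asked columns of the same block. It depends only on the order, so it is independent of $\psi$.

\medskip\noindent\textbf{Choosing the matrices.} Let $N_i$ be the number of questions of block $i$ among the first $k$. It is hypergeometric, with mean $\mu=kb/Q$ and variance at most $b/4$. Put
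\[
  T_k=\sum_{i=1}^J(b-N_i)\,\one[N_i<K_i].
\]
Draw the matrices uniformly at random. If $N_i<K_i$, an unasked column lies in the asked span with probability at most $2^{N_i-K_i}$. If $N_i\ge K_i$, the asked columns fail to span with probability at most $2^{K_i-N_i}$. So, averaged over the matrices,
\[
  \E\big|H(M^{(k)})-T_k\big|\le b\sum_i\E\,2^{-|N_i-K_i|}.
\]
The $b+1$ gaps around the questions of a block in the ordering are exchangeable. As $k$ runs from $0$ to $Q$, the count $N_i$ therefore takes each value in $\{0,\dots,b\}$ an expected $(Q+1)/(b+1)$ times. Also $\sum_v2^{-|v-K_i|}\le3$. We can thus fix matrices with
\begin{equation}\label{eq:matrices}
  \sum_k\E\big|H(M^{(k)})-T_k\big|\le3J(Q+1).
\end{equation}

\noindent\textbf{Critical rounds.} Call $k$ \emph{critical} if $|\mu-K_j|\le\sqrt b$ for some $j$. This $j$ is unique. For large $Q$, the number of critical rounds is at least $J(2Q/\sqrt b-1)\ge Q/(3\Lambda)$.

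At a critical round, $k/Q$ lies within $o(1)$ of $[\frac14,\frac12]$. Since $b=o(Q)$, the variance of $N_j$ is at least $b/6$ for large $Q$. So $K_j$ is within $\sqrt6$ standard deviations of $\mu$. For large $Q$, uniformly over critical rounds, both $N_j<K_j$ and $N_j\ge K_j$ then have probability at least $c_0$. Put
\[
  T^*_k=(b-\mu)\big(J-j+\one[N_j<K_j]\big).
\]
Its two values are at least $b/3$ apart, so $\E|T^*_k-x|\ge c_0b/3$ for every real $x$.

For $i\ne j$, the indicator $\one[N_i<K_i]$ differs from $\one[i>j]$ only if $|N_i-\mu|\ge|i-j|\Lambda\sqrt b/2$. Chebyshev's inequality gives
\[
  \E|T_k-T^*_k|\le\sum_i\E|N_i-\mu|+b\sum_{i\ne j}\frac1{\Lambda^2(i-j)^2}
  \le\frac b{8\Lambda}+\frac{\pi^2b}{3\Lambda^2}\le\frac b\Lambda\le\frac{c_0b}6 .
\]
Hence $\E|T_k-x|\ge c_0b/6$ at each critical round. Since $T_k$ is independent of $\psi$, the same holds if $x$ is a function of $\psi$.

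Let $x_k$ be any functions of $\psi$. We have $|Y_k-x_k|\ge|H(M^{(k)})-(Q-k)x_k|/Q$. With \eqref{eq:matrices}, this gives
\[
  \frac1Q\sum_{k<Q}\E|Y_k-x_k(\psi)|\ge\frac1{Q^2}\Big(\frac Q{3\Lambda}\cdot\frac{c_0b}6-3J(Q+1)\Big).
\]
The first term in the bracket has order $Q^{5/3}$ and the second has order $Q^{4/3}$. The right side is therefore at least a positive constant times $Q^{-1/3}$ for large $Q$. This completes the proof of Theorem~\ref{thm:finite}.

\section{The constraint for one-bit answers}\label{app:binary}

Write $\vartheta=h_2^{-1}$ and $\mathcal M(X)=h_2(\E\vartheta(X))$. The functional $\mathcal M$ is nondecreasing in $X$. We first show that it is convex, by the classical argument for quasi-arithmetic means \cite[Chapter III]{hlp}.

On $(0,1)$, both $\vartheta'$ and $\vartheta''$ are positive, and
\[
  \frac{(\vartheta')^2}{\vartheta''}=\kappa(\vartheta),\qquad
  \kappa(u):=-\frac{h_2'(u)}{h_2''(u)}=u(1-u)\ln\frac{1-u}u .
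\]
The derivative $\kappa'(u)=(1-2u)\ln\frac{1-u}u-1$ decreases on $(0,\frac12)$, so $\kappa$ is concave there.

Let $X_0,X_1$ take values in $[\varepsilon,1-\varepsilon]$. Put $U=X_1-X_0$, $X_s=X_0+sU$ and $y(s)=\mathcal M(X_s)$. Differentiating $\vartheta(y)=\E\vartheta(X_s)$ twice gives
\[
  \vartheta'(y)\,y'=\E[\vartheta'(X_s)U],\qquad
  \vartheta'(y)\,y''+\vartheta''(y)\,(y')^2=\E[\vartheta''(X_s)U^2].
\]
By the inequalities of Cauchy--Schwarz and Jensen,
\[
  \vartheta'(y)^2(y')^2\le\E[\vartheta''(X_s)U^2]\;\E\,\kappa(\vartheta(X_s))
  \le\E[\vartheta''(X_s)U^2]\;\kappa(\vartheta(y)).
\]
Division by $\kappa(\vartheta(y))$ gives $\vartheta''(y)(y')^2\le\E[\vartheta''(X_s)U^2]$. Thus $y''\ge0$. Convexity extends to variables in $[0,1]$ by continuity.

Now let $(\nu_i)$ be admissible for $X$. We have $\vartheta(H(\nu_i))=\min(\nu_i(0),\nu_i(1))$, whose mean is at most $\min(\E\nu_i(0),\E\nu_i(1))$. Therefore $H(\E\nu_i)\ge\mathcal M(H(\nu_i))$. Convexity and monotonicity give
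\[
  \frac1r\sum_iH(\E\nu_i)\ge\frac1r\sum_i\mathcal M\big(H(\nu_i)\big)\ge\mathcal M(\bar H)\ge\mathcal M(X).
\]
Equality holds for $r=1$ and $\nu_1(1)=\vartheta(X)$. This proves \eqref{eq:binary} and completes the proof of Theorem~\ref{thm:all}.

\section{Symbols}

\begin{center}
\begin{tabular}{@{}r@{\qquad}l@{}}
\toprule
$Q=2^n$, $A=2^m$ & numbers of questions and of answers\\
$B_\ell$ & surprisal received in the first $\ell$ rounds of one run\\
$Y_\ell$ & entropy per unasked column in that run\\
$G_\ell$, $\gamma_\ell$ & means of $B_\ell$ and $Y_\ell$\\
$\Phi_\ell(\phi)$ & bill of the map $\phi$, averaged over orders\\
$G^\phi_\ell$, $\gamma^\phi_\ell$ & concave approximation to $\Phi_\ell(\phi)$, and its increments\\
$\eta_0$ & limit of $Y_0$\\
$\Gamma$, $\gamma$ & limiting profile of a run, and its mean\\
$L^\Gamma$, $L$ & limiting leverage of a run, and the average curve\\
$\eta_*(X)$ & least $\eta_0$ compatible with $\Gamma(0^+)$ distributed as $X$\\
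\bottomrule
\end{tabular}
\end{center}

\end{document}
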